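# Optimal Inner Products for Gradient Descent-Ascent over Probability Measures: Dimension Four Is Critical for Lipschitz Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training can be modeled as a minimax problem between a probability measure and a continuous function. Furuya, Okuda, Suetake and Sawada analyzed gradient descent-ascent (GDA) for this problem, assuming inner products in which the feasible sets and the gradients are bounded. We determine what GDA achieves with the best inner products. For $s$-Hölder discriminators on $[0,1]^d$, their assumption cannot hold on the full classes once $d\ge 2s$. Nevertheless, the optimal worst-case error after $N$ steps is of order $N^{-1/2}$ exactly when $d<4s$, and it is of order $N^{-2s/d}$ when $d>4s$. The lower bounds cover all inner products, all nonincreasing step sizes and all output rules. For general discriminator classes, we characterize the optimal error up to one logarithm. Finally, every deterministic algorithm built from the same proximal steps has error at least of order $N^{-3s/d}$, which is sharp up to logarithms for $d>2s$.

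## 1 Introduction

An idealized generative adversarial network (GAN) minimizes $\int\varphi\,d(\mu-\nu_0)$ over a class of distributions $\mu$ and maximizes it over a class of discriminators $\varphi$. Adding a source risk gives unsupervised domain adaptation (UDA). Furuya et al. (2023, Section 5.1) treat both problems by projected GDA. With a tuned constant step, their theorem bounds the error in the objective value by $O(BD/\sqrt N)$, where $B$ bounds the gradients and $D$ bounds the feasible sets.

Neither the measures nor the continuous functions carry a canonical inner product, and the theorem leaves both free. This freedom has a cost: rescaling a norm to decrease $D$ increases $B$. For the Lipschitz discriminators of the Wasserstein GAN, no choice keeps both finite in any dimension $d\ge2$. We ask how much of this obstruction belongs to the analysis, how much to the algorithm, and how much to the use of inner products.

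The three answers differ. For $s$-Hölder discriminators and $d>4s$, they are as follows.

| With the best inner products | Worst-case error |
|---|---|
| Bounded-gradient analysis of GDA | no better than $N^{-s/d}$ |
| GDA itself | $\Theta(N^{-2s/d})$ |
| Best deterministic use of the same proximal steps | $N^{-3s/d}$, up to logarithms |

**Contributions**

- **(A)** We bound the error of GDA for GANs and UDAs without bounding the gradients or the norm of the coupling (Section 5.1).
- **(B)** We prove a lower bound for every pair of inner products. It matches (A) up to a factor $\log N$ for general discriminator classes (Section 5.2).
- **(C)** We establish the table and locate the threshold $d=4s$. In particular, GDA can attain $N^{-1/2}$ for Lipschitz discriminators if and only if $d\le3$ (Section 6).

## 2 Related Work

The formulation over measures comes from Chu et al. (2019), and the bounded-gradient analysis of averaged GDA is exemplified by Nedić and Ozdaglar (2009). Bounded gradients on all probability measures place the discriminators, modulo constants, in a reproducing kernel Hilbert space with a bounded kernel. The threshold $s=d/2$ for such embeddings is known (Schölpple and Steinwart, 2023), and Proposition 9 is a quantitative form of that obstruction. Our results show that GDA continues to work at the rate $N^{-1/2}$ for all $s>d/4$.

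Levy and Duchi (2019) identify geometries in which Euclidean methods are suboptimal for stochastic and online minimization. Chizat (2022) obtains dimension-dependent rates for minimization over measures in specified Bregman geometries. In contrast, we optimize over all inner products, and our upper bound depends on an interaction between the players that separate regret bounds miss.

The outward drift of simultaneous updates is well known (Bailey and Piliouras, 2018), as is the symplectic structure of bilinear games (Wibisono et al., 2022). We use the first for our lower bound. For our upper bound, we combine the second with the point-removal argument of Young (1936). Negative and asymmetric steps can change the behavior of GDA (Shugart and Altschuler, 2025). Such schedules fall under our Theorem 11, but not under Theorem 8.

Oracle lower bounds are known for proximal access to finite sums (Woodworth and Srebro, 2016), for best responses (Hazan and Koren, 2016), and for unknown payoff matrices (Wu and Fang, 2026). In our problem the pairing is known, the feasible sets are unknown, and the algorithm chooses the inner products. The upper half of Theorem 11 reduces to the recent $N^{-3}$ rate on the $\ell_1$ ball (Martínez-Rubio et al., 2026; Loginov et al., 2026). To our knowledge, the threshold $d=4s$ and the sharp exponents $2s/d$ and $3s/d$ are new.

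## 3 Preliminary

Let $X\subset\mathbb R^d$ be compact. We write $\mathcal M(X)$, $\mathcal P(X)$ and $\mathcal C(X)$ for the finite signed measures, the probability measures and the continuous functions. Put
$$\langle u,v\rangle=\int v\,du,\qquad U=\mathcal P(X)-\mathcal P(X).$$
Throughout, $N\ge2$.

**Discriminator classes.** We work with the following classes.

**Assumption 1.** The set $\mathcal F\subset\mathcal C(X)$ is convex and symmetric, and $\|v\|_\infty\le1$ on $\mathcal F$. It contains five functions that are linearly independent modulo constants.

Then $|\langle u,v\rangle|\le2$ on $U\times\mathcal F$. By linear algebra and scaling, we can also fix $c_0\in(0,2]$, $u_i^0\in U$ and $v_i^0\in\mathcal F$ such that
$$\langle u_i^0,v_j^0\rangle=c_0\delta_{ij},\qquad 1\le i,j\le5. \tag{1}$$

**Geometries.** A *geometry* is a pair of inner products, one on $\mathcal M(X)$ and one on $\mathcal C(X)$. No continuity is required. Both norms are written $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm. A geometry is *normalized* if its norms are at most one on $U$ and on $\mathcal F$. An inner product on a subspace extends to the whole space through an algebraic complement, so we define it only where it is used.

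## 4 Problem Setting

Let $S=S_1\times S'\times S_2$, where $S'\subset\mathcal P(X)$ is convex and weakly compact, and $S_1,S_2\subset\mathcal C(X)$ are convex and compact in the supremum norm. The UDA objective is
$$\mathcal K(\psi,\mu,\varphi)=R(\psi,\mu)+\langle\mu,\varphi\rangle-J^\star_{\nu_0}(\varphi), \tag{2}$$
minimized in $(\psi,\mu)$ and maximized in $\varphi$. The predictor $\psi$ has its own inner product, and $S$ carries the product norm. For $z=(\psi,\mu,\varphi)$, set
$$\Psi(z)=R(\psi,\mu)+J^\star_{\nu_0}(\varphi),\qquad \omega(z,z')=\langle\mu,\varphi'\rangle-\langle\mu',\varphi\rangle .$$
The duality gap is
$$\operatorname{Gap}(z)=\sup_{z'\in S}\{\Psi(z)-\Psi(z')+\omega(z,z')\}.$$
It bounds $|\mathcal K(z)-V|$, where $V$ is the minimax value. In this notation, the method of Furuya et al. takes the following form.

**Definition 2.** Given $z_0\in S$ and steps $\alpha_n>0$, GDA is the sequence
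$$z_{n+1}=\operatorname*{argmin}_{z\in S}\Big\{d\Psi_{z_n}(z-z_n)-\omega(z_n,z)+\frac{\|z-z_n\|^2}{2\alpha_n}\Big\}.$$

For lower bounds we need only the GAN objective
$$\mathcal K(\mu,\varphi)=\langle\mu-\nu_0,\varphi\rangle . \tag{3}$$
An *instance* for $\mathcal F$ consists of sets $S'$ and $S_2\subset\mathcal F$ as above, a target $\nu_0\in\mathcal P(X)$, and a starting point.

**Definition 3.** A *tuning* consists of a geometry, a rule for choosing steps $\alpha_0\ge\alpha_1\ge\dots>0$ from $\nu_0$ and the past iterates, and a real-valued output $\widehat V(\nu_0,z_0,\dots,z_N)$. We set
$$E_N(\mathcal F)=\inf_{\text{tunings}}\ \sup_{\text{instances}}|\widehat V-V|,$$
where the supremum runs over the instances on which the iterates exist.

The output may be the objective at any average of the iterates. A fixed ratio between the players' step sizes can be absorbed into the geometry. The tuning may depend on $\mathcal F$ and $N$, but its geometry must serve all instances.

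**Definition 4.** A *proximal method* fixes a geometry and is then given $\nu_0$. In each of $N$ rounds it deterministically chooses linear functionals $\ell$ and $\ell'$, based on the previous answers, and receives
$$\operatorname*{argmin}_{\mu\in S'}\{\ell(\mu)+\tfrac12\|\mu-\nu_0\|^2\},\qquad \operatorname*{argmin}_{\varphi\in S_2}\{\ell'(\varphi)+\tfrac12\|\varphi\|^2\}.$$
It then outputs $\widehat V$. We write $E_N^{\rm prox}(\mathcal F)$ for the optimal worst-case error.

One round supplies a feasible starting point. The definition includes extragradient, optimistic and alternating updates, momentum, and arbitrary step sizes.

## 5 Minimax Analysis

Section 5.1 gives an upper bound for (2). Section 5.2 shows that, for (3), it cannot be improved by more than a logarithm.

### 5.1 Convergence without bounded gradients

We show that *it suffices to control the pairing between two short displacements.*

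**Assumption 5.** The function $\Psi$ is finite on $S$ and has linear Gâteaux differentials. For some $L\ge0$ and all $z,z'\in S$,
$$0\le\Psi(z')-\Psi(z)-d\Psi_z(z'-z)\le\tfrac L2\|z'-z\|^2 .$$

The objective (3) satisfies this with $L=0$ in every geometry. Define
$$\Omega(r)=\sup\{|\langle u,v\rangle|:\ u\in S'-S',\ v\in S_2-S_2,\ \|u\|\le r,\ \|v\|\le r\},$$
$$B_\delta=\int_0^\infty\frac{(\Omega(r)-\delta)_+}{r^2}\,dr .$$

**Theorem 6.** Let Assumption 5 hold, and suppose that the iterates exist for a constant step $\alpha$ with $2\alpha L\le1$. Put $D=\sup_{z\in S}\|z-z_0\|$ and $\widehat z_N=\frac1N\sum_{n<N}z_n$. For every $\delta\ge0$,
$$\operatorname{Gap}(\widehat z_N)\le\frac{\operatorname{Gap}(z_0)}N+2\delta+\frac{D^2}{2\alpha N}+16\alpha B_\delta^2 .$$

*Proof.* See Appendix A. ∎

When $L=0$, tuning $\alpha$ gives
$$\operatorname{Gap}(\widehat z_N)\le\frac{\operatorname{Gap}(z_0)}N+2\delta+\frac{6DB_\delta}{\sqrt N}. \tag{4}$$
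Here $D$ and $B_\delta$ may be replaced by upper bounds, both in the step size and in the conclusion.

**Example 1 (matrix games).** The proof applies to any bilinear pairing. Consider $x^\top My$ on two simplices with Euclidean norms and $|M_{ij}|\le1$. Then $\Omega(r)\le\min\{4,\|M\|_{\rm op}r^2\}$, so
$$\operatorname{Gap}(\widehat z_N)\le 2/N+48\sqrt{\|M\|_{\rm op}/N}.$$
For an $n\times n$ Hadamard matrix this is $O(n^{1/4}/\sqrt N)$, whereas the gradient bound gives $O(n^{1/2}/\sqrt N)$.

### 5.2 A lower bound for every geometry

We now show that *two short displacements with a large pairing always slow GDA down.*

**Definition 7.** With the infimum taken over normalized geometries, let
$$\Gamma_N(\mathcal F)=\inf\ \sup_{u\in U,\ v\in\mathcal F}\ \frac{\langle u,v\rangle}{1+\sqrt N\max\{\|u\|,\|v\|\}} .$$

**Theorem 8.** Under Assumption 1,
$$c\,\Gamma_N(\mathcal F)\le E_N(\mathcal F)\le C\,\Gamma_N(\mathcal F)\log N,$$
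where $C$ is absolute and $c>0$ depends only on $c_0$.

*Proof.* See Appendix B. ∎

In the hard instance, one player moves on a segment and the other on a thin triangle whose apex is the solution. The players oscillate along $u$ and $v$. The oscillation presses against the slanted sides of the triangle and keeps the iterates near its base. Cutting off the apex therefore changes the value without changing the trajectory.

## 6 Examples: Hölder and Lipschitz Discriminators

Let $X=[0,1]^d$ and $s>0$. Let $\mathcal F_s$ be the unit ball of $C^{k,\beta}(X)$, where $s=k+\beta$, $k\in\mathbb N_0$ and $0<\beta\le1$. The class $\mathcal F_1$ induces a distance equivalent to the Wasserstein-1 distance. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $s$ and $d$.

### 6.1 The bounded-gradient assumption

We allow an additive tolerance $\delta$, which accounts for discretizing the discriminators before applying a gradient bound.

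**Proposition 9.** Suppose that $\|u\|\le1$ and $\langle u,v\rangle\le\delta+B\|u\|$ for all $u\in U$ and $v\in\mathcal F_s$, where $\delta,B\ge0$. Then $\delta+B/\sqrt N\gtrsim N^{-s/d}$. If $d\ge2s$, the hypothesis cannot hold with $\delta=0$ and finite $B$.

*Proof.* See Appendix C.1. ∎

### 6.2 The optimal rate of GDA

**Theorem 10.** The following statements hold.

1. If $d<4s$, then $E_N(\mathcal F_s)\asymp N^{-1/2}$.
2. If $d=4s$, then $(\log N)^{1/4}\lesssim\sqrt N\,E_N(\mathcal F_s)\lesssim(\log N)^{3/2}$.
3. If $d>4s$, then $E_N(\mathcal F_s)\asymp N^{-2s/d}$.

The upper bounds hold for the duality gap of the uniform average. They use a constant step and explicit inner products for which the iterates always exist. In case 1, these inner products do not depend on $N$.

*Proof.* See Appendix C.2. ∎

### 6.3 The optimal rate of proximal methods

**Theorem 11.** For all $s$ and $d$, we have $E_N^{\rm prox}(\mathcal F_s)\gtrsim N^{-3s/d}$. If $d>2s$, then also $E_N^{\rm prox}(\mathcal F_s)\lesssim N^{-3s/d}(\log N)^{O(1)}$.

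*Proof.* See Appendix D. ∎

### 6.4 Interpretation

The exponent in Theorem 10 can be read from one scale. Divide $X$ into $n$ cells. A mass displacement spread over $k$ cells has Euclidean norm $k^{-1/2}$. A discriminator supported on those cells has normalized norm $(k/n)^{1/2}$. A gradient bound must accommodate $k=n$, which costs $\sqrt n$. GDA suffers only when both norms are small. The worst case is then $k=\sqrt n$, which costs $n^{1/4}$.

The remaining dependence of the exponent on $d$ comes from the use of inner products. For $\mathcal F_1$, one can pass to histograms on $O(N^{d/2})$ cells and run entropic mirror descent against best responses. The standard regret argument (Freund and Schapire, 1999) then gives error $O(\sqrt{\log N/N})$ in every fixed dimension.

## 7 Conclusion

GDA attains $N^{-1/2}$ with half the discriminator smoothness that a gradient bound requires, and no choice of inner products lowers this threshold. Our lower bounds are worst-case over the model and discriminator sets. They do not exclude faster convergence in a geometry designed for one instance. The exact logarithm at $d=4s$, the exact rate of GDA with nonmonotone steps, and randomized proximal methods remain open.

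# Appendix

## A Proof of Theorem 6

We first bound the area swept by a path in terms of its length, following Young's argument.

**Lemma 12.** Let $z_0,\dots,z_N\in S$ and $\ell=\sum_{n<N}\|z_{n+1}-z_n\|$. Then
$$\sum_{n<N}\omega(z_n,z_{n+1})\le\omega(z_0,z_N)+2N\delta+4\ell B_\delta .$$

*Proof.* Expanding both sides gives
$$\omega(z,z')+\omega(z',z'')-\omega(z,z'')=\langle\mu'-\mu,\varphi''-\varphi'\rangle-\langle\mu''-\mu',\varphi'-\varphi\rangle .$$
A path of length at most $\ell$ with $k$ interior vertices has one whose two adjacent edges have total length at most $2\ell/k$. Deleting this vertex changes the sum by at most $2\Omega(2\ell/k)$ and does not lengthen the path. Do this for $k=N-1,\dots,1$. Since $\Omega$ is nondecreasing,
$$\sum_{k=1}^{N-1}\Omega(2\ell/k)\le N\delta+\int_0^\infty(\Omega(2\ell/x)-\delta)_+\,dx=N\delta+2\ell B_\delta .\qquad∎$$

*Proof of Theorem 6.* Fix $z\in S$. Optimality of $z_{n+1}$ gives
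$$d\Psi_{z_n}(z_{n+1}-z)+\omega(z_n,z)\le\omega(z_n,z_{n+1})+\frac{\|z-z_n\|^2-\|z-z_{n+1}\|^2-\|z_{n+1}-z_n\|^2}{2\alpha}.$$
Assumption 5 and $2\alpha L\le1$ give
$$\Psi(z_{n+1})-\Psi(z)\le d\Psi_{z_n}(z_{n+1}-z)+\frac{\|z_{n+1}-z_n\|^2}{4\alpha}.$$
Add these inequalities and sum over $n$. By Lemma 12 and $\sum_n\|z_{n+1}-z_n\|^2\ge\ell^2/N$,
$$\sum_{n<N}\{\Psi(z_n)-\Psi(z)+\omega(z_n,z)\}\le\big[\Psi(z_0)-\Psi(z_N)+\omega(z_0,z_N)\big]+2N\delta+\frac{D^2}{2\alpha}+4\ell B_\delta-\frac{\ell^2}{4\alpha N}.$$
The bracket is at most $\operatorname{Gap}(z_0)$. The last two terms sum to at most $16\alpha NB_\delta^2$. Divide by $N$, apply Jensen's inequality, and maximize over $z$. ∎

## B Proof of Theorem 8

### B.1 The upper bound

Take a normalized geometry for which the supremum in Definition 7 equals $\gamma$. On every instance, $D^2\le5$ and $\operatorname{Gap}(z_0)\le2\gamma(1+\sqrt N)$. Since $S_2-S_2\subset2\mathcal F$,
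$$\Omega(r)\le2\gamma\big(1+\sqrt N\min\{r,1\}\big).$$
For $\delta=4\gamma$, the integrand of $B_\delta$ vanishes on $(0,N^{-1/2}]$. Hence $B_\delta\le\gamma\sqrt N(2+\log N)$. Apply (4) and take the infimum over geometries.

### B.2 The triangle game

Consider Euclidean GDA for
$$\min_{|\xi|\le at,\ t\le1}\ \max_{|\eta|\le b}\ \xi\eta+et, \tag{5}$$
started at $(\xi_0,\eta_0,t_0)=(a,b,1)$.

**Lemma 13.** Let $a,b>0$, and suppose that one of the following holds:

- (i) $a,b\le N^{-1/2}$ and $e=ab/128$;
- (ii) $N^{-1/2}\le b\le1/10$, $a\le b/20$ and $e=a/(128\sqrt N)$.

Then $t_n\ge3/4$ for all $n\le N$, for every nonincreasing sequence of positive steps $\theta_n$.

*Proof.* The unprojected update is
$$\tilde\xi=\xi_n-\theta_n\eta_n,\qquad\tilde\eta=\eta_n+\theta_n\xi_n,\qquad\tilde t=t_n-\theta_ne.$$
The projection minimizes $(t-\tilde t)^2+(|\tilde\xi|-at)_+^2$ over $t\in[0,1]$. Thus $t_{n+1}$ is the truncation to $[0,1]$ of
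$$\tilde t+\frac a{1+a^2}\big(|\tilde\xi|-a\tilde t\big)_+ . \tag{6}$$
Then $\xi_{n+1}$ is the truncation of $\tilde\xi$ to $[-at_{n+1},at_{n+1}]$, and $\eta_{n+1}$ is the truncation of $\tilde\eta$ to $[-b,b]$. In particular, one step lowers $t$ by at most $\theta_ne$.

In both cases $e\le ab/128$. Put $\theta_*=1/(8Ne)$. By monotonicity, the following four phases occur in order. Any of them may be empty.

*Phase 1: $\theta_n\ge4\max\{a/b,b/a\}$.* From a corner $(\pm a,\pm b,1)$ we get $|\tilde\xi|\ge a$, $|\tilde\eta|\ge b$, and
$$\tilde t+a|\tilde\xi|\ge1+\theta_n(ab-e)-a^2\ge1+a^2 .$$
By (6), the next iterate is again a corner.

Phases 2 and 3 consist of the remaining steps with $\theta_n\ge\theta_*$. In case (i) there are none, because $\theta_*=16/(Nab)\ge16\max\{a/b,b/a\}$. In case (ii) they satisfy
$$\theta_ne\le1/320,\qquad\theta_*a^2=2048e .$$
We prove by induction that $t\ge0.9$ throughout these two phases. At each step, the induction hypothesis already ensures $t_{n+1}\ge1/2$. The unprojected update increases $\xi^2+\eta^2$, and a truncated coordinate has modulus at least $a/2$. Therefore $\xi_n^2+\eta_n^2\ge a^2/4$, and
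$$\max\{|\xi_n|,|\eta_n|\}\ge a/4. \tag{7}$$

*Phase 2: $\max\{8,\theta_*\}\le\theta_n<4b/a$.* Set $\eta_*=\min\{b,\ a\max(1,\theta_*/8)\}$. Then $\eta_*\ge a$ and $a\eta_*\ge128e$. Call $n$ *good* if $|\eta_n|\ge\eta_*$.

If $|\xi_n|<a/4$, then (7) gives $|\tilde\xi|\ge a$, so $|\xi_{n+1}|\ge a/2$. If $|\xi_n|\ge a/4$, then either $|\eta_{n+1}|=b$ or $|\eta_{n+1}-\eta_n|\ge2\eta_*$, so $n$ or $n+1$ is good. Hence any three consecutive steps of this phase include a good one.

At a good step, $|\tilde\xi|-a\tilde t\ge\theta_n\eta_*-2a\ge\frac34\theta_n\eta_*$. By (6),
$$t_{n+1}\ge\min\{1,\ t_n+47\theta_ne\}.$$
The next two steps lose at most $2\theta_ne$, because steps do not increase. The phase starts at $t=1$, so $t\ge1-2/320>0.99$ throughout it.

*Phase 3: $\theta_*\le\theta_n<8$.* We claim that $\eta$ can be truncated at step $n$ only if the earlier steps of this phase sum to less than one. Otherwise, choose $j<n$ in the phase with $1\le\sum_{i=j}^{n-1}\theta_i<9$. By symmetry, assume $\tilde\eta>b$ at step $n$. Then $\xi_n>0$, and $\eta_i\ge b-17a\ge a$ for $j\le i\le n$. Backward induction gives $\xi_i\ge\xi_{i+1}+\theta_ia>0$. Thus $\xi_j>a$, which is impossible.

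All truncations of $\eta$ therefore occur in an initial stretch of total step size less than $9$. During this stretch, $t\ge0.99-9e\ge0.98$.

Afterwards, write $\zeta_n=(\xi_n,\eta_n,t_n)$. If $t_{n+1}=1$, then $|\zeta_{n+1}|\ge1$. Otherwise $\zeta_{n+1}$ is the projection of $\tilde\zeta$ onto the cone $\{|\xi|\le at\}\subset\mathbb R^3$, so $(\zeta_{n+1}-\tilde\zeta)\cdot\zeta_n\ge0$. Since $(\tilde\zeta-\zeta_n)\cdot\zeta_n=-\theta_net_n$,
$$|\zeta_{n+1}|^2-|\zeta_n|^2\ge|\zeta_{n+1}-\zeta_n|^2-2\theta_ne. \tag{8}$$
If $|\xi_n|\ge a/4$, then $\eta$ moves by at least $\theta_na/4$. Otherwise, by (7), $\xi$ moves by at least $\min\{\theta_n,1\}a/4\ge\theta_na/32$. In either case,
$$|\zeta_{n+1}-\zeta_n|^2\ge\theta_n\theta_*a^2/1024=2\theta_ne.$$
By (8), $|\zeta_n|$ stays at least $0.98$. Hence $t_n^2\ge0.98^2-a^2-b^2>0.9$, which closes the induction.

*Phase 4: the remaining steps.* These have $\theta_n<\theta_*$, so together they lower $t$ by at most $N\theta_*e=1/8$. ∎

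### B.3 Embedding the triangle game

**Lemma 14.** Fix a tuning. Let $u,w\in U$ and $v,g\in\mathcal F$ satisfy $\langle w,g\rangle\ge c_0/2$ and
$$u\perp w,\qquad\langle u,g\rangle=0,\qquad v\perp g,\qquad\langle w,v\rangle=0. \tag{9}$$
Put $p=\langle u,v\rangle$, $r=\max\{\|u\|,\|v\|\}$ and $\rho=\max\{\|w\|,\|g\|\}$. If $p>0$ and $r\le16\rho$, then some instance has error at least $cp/(1+\sqrt Nr/\rho)$, where $c>0$ depends only on $c_0$.

*Proof.* Rescale both norms, and the steps accordingly, so that $\rho=4$. Next multiply $u$ and $v$ by $c_0/1280$, which affects only the constant in the claim. Now $r\le1/10$, $4u\in U$, $4v\in\mathcal F$ and $p\le c_0$.

Write $4u=\pi_1-\pi_2$ and $w=\pi_3-\pi_4$ with $\pi_i\in\mathcal P(X)$, and let $\nu_0=\frac14\sum_i\pi_i$. Then $\nu_0+xu+tw/4\in\mathcal P(X)$ whenever $|x|,|t|\le1$.

Suppose first that $\|w\|=4$. Set $b=\|v\|$ and
$$a=\begin{cases}\min\{\|u\|,N^{-1/2}\},&b<N^{-1/2},\\ \min\{\|u\|,b/20\},&b\ge N^{-1/2}.\end{cases}$$
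Take $e$ from the corresponding case of Lemma 13, and let $\kappa=p/(\|u\|\|v\|)$. Substitution gives
$$\frac p{2560(1+\sqrt Nr)}\le\kappa e\le\frac p{128}.$$
In particular, $\tau:=4\kappa e/\langle w,g\rangle\le1/16$. Define $S'$ and $S_2$ as the images of the feasible sets of (5) under
$$\mu=\nu_0+\xi\frac u{\|u\|}+t\frac w4,\qquad\varphi=\eta\frac v{\|v\|}+\tau g .$$
These maps take values in $\mathcal P(X)$ and $\mathcal F$. By (9), they are isometries and $\mathcal K=\kappa(\xi\eta+et)$. So GDA follows Lemma 13 with $\theta_n=\kappa\alpha_n$.

This instance has value $0$. Adding the constraint $t\ge1/2$ gives a second instance, with value $\kappa e/2$. Every projection in the first run satisfies the added constraint. By induction, the two runs have the same steps and iterates, and hence the same output. The error on one of them is at least $\kappa e/4$.

If $\|g\|=4$, exchange $u$ and $v$ in the definitions of $a$ and $b$, and use
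$$\varphi=\xi\frac v{\|v\|}+t\frac g4,\qquad\mu=\nu_0-\eta\frac u{\|u\|}-\tau w .$$
Then $\mathcal K=-\kappa(\xi\eta+et)$, and the same argument applies. ∎

### B.4 The lower bound

Fix a tuning. We first choose $w$ and $g$. Given $w_1\in U$, change its sign so that $\langle w_1,v_1^0\rangle\ge0$. Both $u_1^0/2$ and $(u_1^0+w_1)/2$ have pairing at least $c_0/2$ with $v_1^0$, and one of them has norm at least $\|w_1\|/4$. The same construction works on $\mathcal F$.

If either norm is unbounded on its set, we can therefore make $\rho$ arbitrarily large. Otherwise, rescale so that the larger of the two suprema is one, and obtain $\rho\ge1/8$.

Next, (9) imposes four linear conditions on $\lambda\in\mathbb R^5$ for the pair
$$u=\sum_i\lambda_iu_i^0,\qquad v=\sum_i\lambda_iv_i^0 .$$
A solution with $\sum_i|\lambda_i|=1$ has $p\ge c_0/5$, and $r$ is at most the largest norm of the fixed vectors in (1). In the unbounded case, Lemma 14 gives a constant error, which suffices because $\Gamma_N\le2$. In the bounded case it gives error $c/\sqrt N$, which suffices if $\Gamma_N\sqrt N<288$.

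Assume now that the geometry is normalized and $\Gamma_N\sqrt N\ge288$. The two conditions on $u$ in (9) define a linear map $A$ from $\operatorname{span}U$ to $\mathbb R^2$, bounded on $U$. Let $k\le2$ be its rank. Choose $e_1,\dots,e_k\in U$ whose images span a parallelotope of at least half the supremal volume. By Cramer's rule, $Au=\sum_i\ell_i(u)Ae_i$ with linear $\ell_i$ satisfying $|\ell_i|\le2$ on $U$. Define
$$\Pi u=u-\sum_i\ell_i(u)e_i,\qquad\|u\|_{\rm new}^2=\frac19\Big(\|u\|^2+\sum_i\ell_i(u)^2\Big),$$
and do the same on $\mathcal F$.

The new geometry is normalized. Hence there are $u\in U$ and $v\in\mathcal F$ with
$$\langle u,v\rangle\ge\tfrac12\Gamma_N(1+\sqrt Nr),\qquad r=\max\{\|u\|_{\rm new},\|v\|_{\rm new}\}\le1 .$$
We have $\Pi u\in5U$, $u-\Pi u\in6rU$ and $\|\Pi u\|\le9r$, with the same bounds for $v$. Consequently,
$$\langle\Pi u,\Pi v\rangle\ge\langle u,v\rangle-72r\ge\tfrac14\Gamma_N(1+\sqrt Nr).$$
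The pair $(\Pi u/5,\Pi v/5)$ satisfies (9), and its norms are at most $2r\le16\rho$. Lemma 14 gives error at least $c\,\Gamma_N$. ∎

## C Proofs in Sections 6.1 and 6.2

We use the standard bump construction. Fix a nonzero smooth $\chi\ge0$ supported in $(0,1)^d$, and a small constant $c$. Place translates of $ch^s\chi(\cdot/h)$ in disjoint cubes of side $h$. Every combination of these bumps with coefficients in $[-1,1]$ belongs to $\mathcal F_s$.

The next lemma uses Maurey's sampling argument.

**Lemma 15.** Suppose that $\|u\|\le1$ on $U$. There are $\sigma_j\in(0,1]$ with $\sum_{j\ge0}\sigma_j^2\le2^d$ and the following property. For $1\le k\le n=2^{jd}$, some random pair $(u,v)\in U\times\mathcal F_s$ satisfies
$$\langle u,v\rangle=p_j\asymp2^{-js},\qquad\mathbb E\|u\|^2=\sigma_j^2/k,$$
where $p_j$ is deterministic. If the geometry is normalized, then also $\mathbb E\|v\|^2\le k/n$.

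*Proof.* For a dyadic cube $Q$ of side $2^{-j}$, let $\pi_Q$ be its uniform distribution and $Q^+$ its first child. Put $u_Q=\pi_{Q^+}-\pi_Q$, and let $v_Q$ be the bump in $Q^+$. Then $\langle u_Q,v_{Q'}\rangle=p_j\delta_{QQ'}$. Define $\sigma_j^2=n^{-1}\sum_Q\|u_Q\|^2$.

Let $Q_j$ be the dyadic cube of level $j$ containing a uniformly random point. The measures $\pi_{Q_j}$ form a martingale. Its increments are orthogonal in expectation, so
$$1\ge\mathbb E\|\pi_{Q_J}-\pi_{Q_0}\|^2\ge2^{-d}\sum_{j<J}\sigma_j^2 .$$
Now choose a uniformly random set $I$ of $k$ cubes and independent signs $\epsilon_Q$. Set
$$u=\frac1k\sum_{Q\in I}\epsilon_Qu_Q,\qquad v=\sum_{Q\in I}\epsilon_Qv_Q .$$
The claims follow by expanding the squares. For the last one, normalization gives $\sum_Q\|v_Q\|^2=\mathbb E\|\sum_Q\epsilon_Qv_Q\|^2\le1$. ∎

### C.1 Proof of Proposition 9

Lemma 15 with $k=n$ gives $2^{-js}\lesssim\delta+B\sigma_j2^{-jd/2}$. For the first claim, take $2^{jd}\asymp N$. For the second, let $j\to\infty$ and use $\sigma_j\to0$. ∎

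### C.2 Proof of Theorem 10

**Lower bounds.** By Theorem 8, it suffices to bound $\Gamma_N$. In every normalized geometry, Lemma 15 shows that the supremum in Definition 7 is at least
$$\frac{p_j}{1+\sqrt N\sqrt{\sigma_j^2/k+k/n}} . \tag{10}$$
The choice $j=0$ gives order $N^{-1/2}$. The choice $n\asymp N^2$ and $k=\lceil\sqrt n\rceil$ gives order $N^{-2s/d}$.

For $d=4s$ and large $N$, put $J=\lfloor(\log_2N)/(2d)\rfloor$. Some $j\in(J,2J]$ has $\sigma_j^2\le2^d/J$, and then $J\le n\le N$. Take $k=\lceil\sqrt{n/J}\rceil$. The denominator of (10) is $O(\sqrt N(nJ)^{-1/4})$, while $p_j\asymp n^{-1/4}$. This gives order $J^{1/4}/\sqrt N$.

**Upper bounds.** Let $I_j$ be continuous piecewise polynomial interpolation, of coordinate degree $\lceil s\rceil$, at equispaced nodes on the dyadic cubes of side $2^{-j}$. Its nodal basis $(h_{j,x})_x$ has $O(2^{jd})$ elements, and $\sum_x|h_{j,x}|\lesssim1$. Taylor's theorem gives $\|v-I_jv\|_\infty\lesssim2^{-js}$ on $\mathcal F_s$.

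The interpolation spaces are nested. With $I_{-1}=0$, we can therefore write
$$\Delta_jv:=I_jv-I_{j-1}v=\sum_xc_{j,x}(v)h_{j,x},\qquad|c_{j,x}(v)|\lesssim2^{-js}\quad(v\in\mathcal F_s).$$
For positive weights with $\sum_j\gamma_j\lesssim1$, define
$$\|u\|^2=\sum_j\gamma_j\sum_x\langle u,h_{j,x}\rangle^2,\qquad\|v\|^2=\sum_j\gamma_j2^{j(2s-d)}\sum_xc_{j,x}(v)^2. \tag{11}$$
These are inner-product norms on $\mathcal M(X)$ and $\operatorname{span}\mathcal F_s$, bounded on $\mathcal P(X)$ and $\mathcal F_s$. They are lower semicontinuous in the weak and uniform topologies, respectively. Hence all proximal steps exist, and $D\lesssim1$.

For $u\in U$ and $v\in2\mathcal F_s$, the supremum bound and the Cauchy–Schwarz inequality give
$$|\langle u,\Delta_jv\rangle|\lesssim\min\big\{2^{-js},\ 2^{j(d/2-s)}\gamma_j^{-1}\|u\|\|v\|\big\}.$$
Sum over $j$, absorb the levels $j>J$ into $\delta$, and use $\int_0^\infty\min\{x,yr^2\}r^{-2}dr=2\sqrt{xy}$. Uniformly over instances,
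$$\delta\lesssim2^{-Js},\qquad B_\delta\lesssim\sum_{j\le J}2^{j(d/4-s)}\gamma_j^{-1/2}.$$
Put $\lambda=|d/4-s|$ and choose the weights as follows.

- If $d<4s$, take $\gamma_j=2^{-\lambda j}$ and $J=\infty$. Then $\delta=0$ and $B_0\lesssim1$.
- If $d=4s$, take $2^{Jd}\asymp N^2$, with $\gamma_j=1/(J+1)$ for $j\le J$ and $\gamma_j=2^{-j}$ otherwise. Then $B_\delta\lesssim(\log N)^{3/2}$.
- If $d>4s$, take $2^{Jd}\asymp N^2$ and $\gamma_j=2^{-\lambda|j-J|}$. Then $B_\delta\lesssim2^{\lambda J}\asymp\sqrt N\,2^{-Js}$.

In each case, (4) gives the stated bound. ∎

## D Proof of Theorem 11

### D.1 The lower bound

We build a resisting oracle in the sense of Nemirovski and Yudin (1983). It hides the classical game in which the player naming the larger number wins. Steps 2 and 3 adapt ideas from discrepancy rounding (Beck and Fiala, 1981; Lovett and Meka, 2015).

Fix a proximal method, and put
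$$m=N+1,\qquad q=8m,\qquad n=2^{15}m^3 .$$
Choose points $x_1,\dots,x_n$ and disjoint bumps $\chi_i$ as in Appendix C, with $\chi_i(x_j)=p\,\delta_{ij}$ and $p\asymp n^{-s/d}$. We identify measures on these points with $\mathbb R^n$.

**Step 1: a subspace on which the norm is large.** Choose a set $P$ of $q$ indices that maximizes the Gram determinant of $(\delta_{x_i})_{i\in P}$. Let $\sigma>0$ be the smallest distance from one of these vectors to the span of the others. Exchanging that vector shows that every $\delta_{x_i}$ is within distance $\sigma$ of $\mathbb R^P$. Thus
$$\|\Pi\delta_{x_i}\|\le\sigma\quad\text{for all }i, \tag{12}$$
where $\Pi$ is the orthogonal projection of $(\mathbb R^n,\|\cdot\|)$ onto $(\mathbb R^P)^\perp$.

The diagonal entries of the inverse Gram matrix are the inverse squared distances just considered. Its trace is therefore at most $q/\sigma^2$, and at least half of its eigenvalues are at most $2/\sigma^2$. So there is a subspace $E\subset\mathbb R^P$ with
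$$\dim E\ge4m,\qquad|r|^2\le2\|r\|^2/\sigma^2\quad(r\in E). \tag{13}$$
Give the method the target
$$\nu_0=\frac1{2n}\sum_{i=1}^n\delta_{x_i}+\frac1{2q}\sum_{i\in P}\delta_{x_i}.$$
For $k=1,\dots,m$, we carry out Steps 2–4 after seeing the $k$th query $(\ell_k,\ell_k')$. The $m$th query is taken to be zero.

**Step 2: new directions.** Let $T$ consist of $P$ and all indices at which an earlier vector $\lambda^l$ was positive. We will check inductively that $|T|\le n/2$. For $\lambda\in[-1,q]^n$ vanishing on $T$, set
$$u_k=\frac1{2n}\sum_i\lambda_i\delta_{x_i},\qquad v_k=\frac1q\sum_i\lambda_i\chi_i .$$
Impose the following homogeneous linear conditions, of which there are at most $13m$:

- $\sum_i\lambda_i=0$ and $u_k\perp\mathbb R^P$;
- $u_k\perp u_l$, $v_k\perp v_l$ and $\lambda\cdot\lambda^l=0$ for $l<k$;
- $\ell_l(u_k)=\ell_l'(v_k)=0$ for $l\le k$.

Among the admissible vectors, let $\lambda^k$ maximize the quadratic form
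$$\Phi(\lambda)=2\sigma^2|\lambda|^2-\Big\|\sum_i\lambda_i\Pi\delta_{x_i}\Big\|^2 .$$
Let $F=\{i\notin T:-1<\lambda_i^k<q\}$. The vectors supported on $F$ that satisfy the linear conditions form a subspace $Z$ with $\dim Z\ge|F|-13m$. By maximality, $\Phi\le0$ on $Z$. Taking the Euclidean trace on $Z$ and using (12) gives $2\sigma^2\dim Z\le\sigma^2|F|$. Hence $|F|\le26m$.

Since the coordinates of $\lambda^k$ sum to zero, at most $n/q+26m$ of them are positive. Thus $|T|\le q+m(n/q+26m)\le n/2$ at every stage. Moreover,
$$|\lambda^k|^2=\sum_{i\notin T}\big[q-(\lambda_i^k+1)(q-\lambda_i^k)\big].$$
The products are nonnegative, are at most $q^2$, and vanish outside $F$. Therefore $qn/4\le|\lambda^k|^2\le qn$. Together with $\Phi(\lambda^k)\ge\Phi(0)=0$ and $\Pi u_k=u_k$, this gives
$$\langle u_k,v_k\rangle\ge p/8,\qquad\|u_k\|^2\le4m\sigma^2/n. \tag{14}$$

**Step 3: correcting vectors.** Write $\rho_k=r_1+\dots+r_k$, with $\rho_0=0$. Choose $r_k\in E$ with $\|r_k\|=\|u_k\|$ such that:

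- $r_k$ has total mass zero and is orthogonal to $r_1,\dots,r_{k-1}$;
- $\ell_l(r_k)=0$ for $l\le k$;
- $r_k$ vanishes at every coordinate where $\rho_{k-1}$ exceeds $1/(8q)$ in modulus.

By (13), (14) and orthogonality, vectors chosen in this way satisfy $|r_k|^2\le(8q)^{-2}$ and $|\rho_k|^2\le k(8q)^{-2}$. The last condition thus concerns at most $m$ coordinates. There are at most $3m<\dim E$ linear conditions in total, so the choice is always possible. Every coordinate of $\rho_k$ has modulus at most $1/(4q)$.

**Step 4: vertices and answers.** Define
$$\mu_k=\nu_0+u_k+\rho_k+\rho_{k-1},\qquad\varphi_k=v_1+\dots+v_k .$$
The coordinate bounds show that $\mu_k\in\mathcal P(X)$. Each bump coefficient of $\varphi_k$ receives at most one positive contribution, of size at most $1$, and its negative contributions total at least $-m/q$. Hence $\varphi_k\in\mathcal F_s$. Answer the $k$th query with the minimizers over $\operatorname{conv}(\mu_1,\dots,\mu_k)$ and $\operatorname{conv}(\varphi_1,\dots,\varphi_k)$.

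**Step 5: consistency.** Put $\mu_0=\nu_0$ and $u_0=r_0=0$. The increments
$$d_k=\mu_k-\mu_{k-1}=u_k-u_{k-1}+r_k+r_{k-1}$$
are mutually orthogonal. Indeed, consecutive ones have inner product $\|r_k\|^2-\|u_k\|^2=0$, and the others share no terms. Also $\ell_l(d_k)=0$ for $k>l$.

The points of $S'=\operatorname{conv}(\mu_1,\dots,\mu_m)$ are $\nu_0+\sum_kt_kd_k$ with $1=t_1\ge\dots\ge t_m\ge0$. Up to a constant, the objective of query $l$ equals
$$\sum_{k\le l}t_k\ell_l(d_k)+\frac12\sum_kt_k^2\|d_k\|^2 .$$
Setting $t_k=0$ for $k>l$ preserves feasibility and does not increase this expression. So our answers are correct for $S'$. The same argument with the orthogonal increments $v_k$ shows that all $N$ answers are correct for both
$$S_2=\operatorname{conv}(\varphi_1,\dots,\varphi_{m-1})\qquad\text{and}\qquad S_2=\operatorname{conv}(\varphi_1,\dots,\varphi_m).$$

The functions $v_l$ vanish at the points indexed by $P$, and the vectors $\lambda^l$ are mutually orthogonal. Hence $\mathcal K(\mu_k,\varphi_l)$ equals $\langle u_k,v_k\rangle$ for $k\le l$, and equals $0$ for $k>l$. The first game has value $0$. By (14), the second has value at least $p/8$. On one of them the method errs by at least $p/16\gtrsim N^{-3s/d}$. ∎

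### D.2 The upper bound

We use the deterministic version of Theorem 1 of Martínez-Rubio et al. (2026), noted directly after that theorem, with $(p,q,\kappa)=(1,2,2)$. See also Loginov et al. (2026).

**Lemma 16 (Martínez-Rubio et al.).** Let $f:\mathbb R^n\to\mathbb R$ be convex, with a gradient that is $\Lambda$-Lipschitz in the Euclidean norm. Let $Q$ be the $\ell_1$ ball of radius $\varrho$. For $N\le n$, a deterministic method using $N$ evaluations of $(f,\nabla f)$ finds $y\in Q$ with
$$f(y)-\min_Qf\le\Lambda\varrho^2N^{-3}\operatorname{polylog}(n,N).$$

We may assume that $N$ is large. Put $\lambda=d/2-s>0$ and choose $J$ with $2^{Jd}\asymp N^3$. Use the norms (11), with $\gamma_j=2^{-\lambda(J-j)}$ for $j\le J$ and $\gamma_j=2^{-j}N^{-3}$ otherwise. Set
$$\varepsilon=2^{-Js},\qquad\Lambda=2^{2\lambda J}/\varepsilon\asymp\varepsilon N^3 .$$

The map $\iota\mu=(\sqrt{\gamma_j}\langle\mu,h_{j,x}\rangle)_{j,x}$ is an isometry into $\ell_2$. For $\mu\in\mathcal P(X)$, its part $\iota_J\mu$ on the levels $j\le J$ lies in a fixed $\ell_1$ ball $Q\subset\mathbb R^n$ of radius $O(1)$, where $n\asymp N^3$. The remaining part has squared norm $O(N^{-3})$.

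Define $A\varphi=(c_{j,x}(\varphi)/\sqrt{\gamma_j})_{j\le J,x}$. Then
$$\iota_J\mu\cdot A\varphi=\langle\mu,I_J\varphi\rangle=\langle\mu,\varphi\rangle+O(\varepsilon),\qquad|A\varphi|^2\le\Lambda\varepsilon\|\varphi\|^2 .$$
For $y\in\mathbb R^n$, extended by zeros, let
$$f(y)=\min_{\mu\in S'}\frac\Lambda2|y-\iota\mu|^2+\max_{\varphi\in S_2}\Big\{y\cdot A\varphi-\langle\nu_0,\varphi\rangle-\frac\varepsilon2\|\varphi\|^2\Big\}.$$
Both terms are convex with $\Lambda$-Lipschitz gradients. One proximal round returns both optimizers, and hence $f(y)$ and $\nabla f(y)$.

If $\mu_*$ is a minimax strategy, then $f(\iota_J\mu_*)\le V+C\varepsilon$. Conversely, for any $y$, let $\mu$ attain the minimum and put $t=|y-\iota\mu|$. Then
$$f(y)\ge\max_{\varphi\in S_2}\mathcal K(\mu,\varphi)+\frac\Lambda2t^2-C\sqrt{\Lambda\varepsilon}\,t-C\varepsilon\ge V-C'\varepsilon .$$
Run the method of Lemma 16 for $N-1$ rounds, and use the last round to output $\widehat V=f(y)$. Since $\Lambda N^{-3}\asymp\varepsilon\asymp N^{-3s/d}$, the error is $O(N^{-3s/d}\operatorname{polylog}N)$. ∎
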